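\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{The Ali--Pan scheme for absolute value equations beyond contraction: a sharp sector threshold and the Stieltjes case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Luo and Chen proved that two fixed point schemes of Ali and Pan for the absolute value equation (AVE) $Ax-|x|=b$ converge under certain norm inequalities. We replace these inequalities by a weaker frequency condition, based on Zames--Falb multipliers, and use fractional multipliers to make it explicit for the first scheme. For matrices with positive diagonal, we obtain linear convergence for small step sizes whenever the numerical range lies in a sector whose vertex exceeds an explicit threshold. This threshold cannot be lowered. For a Stieltjes matrix, the first scheme with a scalar step $0<\lambda\le 1/(4\max_j a_{jj})$ converges for every $b$ and every initial vector if and only if the AVE is uniquely solvable for every $b$. The constant $1/4$ cannot be replaced by any number larger than $1/2$. Our results also cover matrices for which the scheme with a scalar step is not a contraction in any norm.
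\end{abstract}

\noindent\textbf{Keywords.} Absolute value equations; fixed point iteration; linear convergence; numerical range; Stieltjes matrix; Zames--Falb multiplier

\section{Introduction}

Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for $x\in\R^n$ with
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
where the absolute value is taken entrywise. It belongs to the family $Ax+B|x|=b$ studied by Rohn \cite{rohn2004}. It is closely tied to the linear complementarity problem \cite{mame2006}, and deciding its solvability is NP-hard \cite{mang2007}.

Much of the theory concerns unique solvability for every $b$. Each of the conditions $\|A^{-1}\|<1$ and $\rho(|A^{-1}|)<1$ guarantees it \cite{mame2006,rohf2014}. The available algorithms include Newton-type, Picard-type and matrix splitting iterations. We refer to \cite{survey} for an account of both subjects.

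Write $A=D_A-L_A-U_A$, where $D_A$ is diagonal, $L_A$ is strictly lower triangular and $U_A$ is strictly upper triangular. With $M$-matrices in mind, Ali and Pan \cite{alpa2023} introduced the splitting
\[
A=N_A-M_A,\qquad N_A=D_A-U_A+U_A^\top,\qquad M_A=L_A+U_A^\top .
\]
The two schemes that they implemented are the following (Algorithms 3 and 4 in \cite{llc2024}). In both, $A$ is nonsingular, $\lambda>0$, and $E$ is a positive diagonal matrix.

\begin{alg}\label{alg:1}
Starting from $x^{(0)}\in\R^n$, for $k=0,1,\dots$ set $y^{(k+1)}=A^{-1}(|x^{(k)}|+b)$ and
\[
x^{(k+1)}=x^{(k)}-\lambda E\big[-M_Ay^{(k+1)}+N_Ax^{(k)}-(|x^{(k)}|+b)\big].
\]
\end{alg}

\begin{alg}\label{alg:2}
Let $D_A$ be nonsingular. Starting from $x^{(0)}\in\R^n$, for $k=0,1,\dots$ set $y^{(k+1)}=A^{-1}(|x^{(k)}|+b)$ and
\[
x^{(k+1)}=x^{(k)}+D_A^{-1}M_A(y^{(k+1)}-x^{(k)})-\lambda E\big[Ax^{(k)}-|x^{(k)}|-b\big].
\]
\end{alg}

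Liu, Luo and Chen \cite{llc2024} observed that the analysis in \cite{alpa2023} does not cover these schemes, and proved the following result.

\begin{theorem}[{\cite[Theorem 3.1]{llc2024}}]\label{thm:old}
Suppose that $A$ and $N_A$ are nonsingular and
\begin{equation}\label{eq:old1}
\lambda\|E\|+\|I-\lambda EN_A\|+\lambda\|A^{-1}\|\|EM_A\|<1 .
\end{equation}
Then AVE \eqref{eq:ave} has a unique solution for every $b$, and Algorithm~\ref{alg:1} converges to it.
\end{theorem}

Their Theorem 3.2 reaches the same conclusion for Algorithm~\ref{alg:2} under the condition
\begin{equation}\label{eq:old2}
\|\lambda E\|+\|I-\lambda EA-D_A^{-1}M_A\|+\|D_A^{-1}M_A\|\|A^{-1}\|<1 .
\end{equation}
Since $|x^{(k)}|+b=Ay^{(k+1)}$, both algorithms have the form
\begin{equation}\label{eq:it}
y^{(k+1)}=A^{-1}(|x^{(k)}|+b),\qquad x^{(k+1)}=x^{(k)}+\Omega\,(y^{(k+1)}-x^{(k)}),
\end{equation}
with $\Omega=\lambda EN_A$ and $\Omega=\lambda EA+D_A^{-1}M_A$, respectively. For iterations of this form, a general result of Li, Chen and Han \cite[Corollary 3]{lch2023} gives convergence when
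\begin{equation}\label{eq:old3}
\|I-\Omega\|+\|\Omega A^{-1}\|<1 .
\end{equation}
Each of \eqref{eq:old1} and \eqref{eq:old2} implies \eqref{eq:old3} for the corresponding $\Omega$.

All three conditions make one step of the iteration a contraction, and this is a real restriction. There are symmetric $2\times2$ $M$-matrices with arbitrarily small $\|A^{-1}\|$ for which \eqref{eq:old1} fails for every $\lambda$ and $E$ (Example~\ref{ex:1}). There are also matrices for which Algorithm~\ref{alg:1} with $E=I$ converges for small $\lambda$, although it is not a contraction in any norm for any $\lambda$ (Example~\ref{ex:3}). We therefore estimate whole trajectories instead of single steps. For a matrix with positive diagonal, put
\begin{equation}\label{eq:kappa}
\kappa_A=\big\|D_A^{-1/2}(U_A^\top-U_A)D_A^{-1/2}\big\| .
\end{equation}
Our results are as follows.

\begin{itemize}
\item Theorem~\ref{thm:gen} gives linear convergence of \eqref{eq:it} under a frequency condition which is implied by each of \eqref{eq:old1}, \eqref{eq:old2} and \eqref{eq:old3}.
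\item Suppose that $\kappa_A\le\tan\theta$ and that the numerical range of $E^{-1/2}AE^{1/2}$ lies in a sector with half-angle $\varphi$ and vertex $\sigma$. If $\sigma$ exceeds an explicit number $\sigma_*(\theta,\varphi)$, then Algorithm~\ref{alg:1} converges linearly for all $\lambda$ in an explicit interval (Theorem~\ref{thm:sector}). For no pair $(\theta,\varphi)$ can this number be lowered (Theorem~\ref{thm:sharp}).
\item If $A$ is symmetric, its least eigenvalue exceeds $1$ and $\kappa_A\le1$, then Algorithm~\ref{alg:1} with $E=I$ converges linearly for $0<\lambda\le1/(4\max_ja_{jj})$ (Theorem~\ref{thm:sym}). For Stieltjes matrices, that is, symmetric nonsingular $M$-matrices, convergence is therefore \emph{equivalent} to unique solvability (Corollary~\ref{cor:st}). As a bound valid for this whole class, the step size is optimal within a factor of two (Theorem~\ref{thm:step}).
\end{itemize}

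The method comes from absolute stability theory. The multipliers we use are due to O'Shea \cite{oshea} and Zames and Falb \cite{zf}; see \cite{wb} for discrete time. The weighted form that yields linear rates is due to Lessard, Recht and Packard \cite{lrp} and Boczar, Lessard and Recht \cite{blr}. Lemma~\ref{lem:iqc} and Theorem~\ref{thm:gen} adapt \cite[Theorems 16 and 8]{blr} to \eqref{eq:it}, and we include direct proofs. Multipliers of nearly constant phase go back to the off-axis circle criterion \cite{cn}, and phase conditions have recently been used for iterations for linear equations in \cite{xcq}. What is new here, to our knowledge, is the explicit threshold, the Stieltjes theorem, and their sharpness.

Section~\ref{sec:pre} contains three lemmas. The convergence theorems are proved in Section~\ref{sec:conv}, and Section~\ref{sec:opt} treats the optimality of the threshold and of the iteration parameter. Section~\ref{sec:ex} compares the results with the earlier conditions on examples, and Section~\ref{sec:end} concludes.

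\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the vector of ones. We put $t_\pm=\max\{\pm t,0\}$, entrywise for vectors, except in Section~\ref{sec:opt}, where $\pm$ is only a label. The numerical range is $W(X)=\{x^{\mathsf H}Xx:x\in\C^n,\ \|x\|=1\}$, where $\mathsf H$ denotes the conjugate transpose. The sector of half-angle $\varphi$ is $\Sigma_\varphi=\{te^{i\psi}:t\ge0,\ |\psi|\le\varphi\}$. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. Finally,
\[
A_E=E^{-1/2}AE^{1/2},\qquad d_{\min}=\min_jE_{jj}a_{jj},\qquad d_{\max}=\max_jE_{jj}a_{jj}.
\]

\section{Preliminaries}\label{sec:pre}

We say that \eqref{eq:it} \emph{converges with factor $r\in(0,1)$} if AVE \eqref{eq:ave} has a unique solution $x^*$ for every $b$ and
\begin{equation}\label{eq:rate}
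\|x^{(k)}-x^*\|+\|y^{(k+1)}-x^*\|\le Cr^k\|x^{(0)}-x^*\|\qquad(k\ge0),
\end{equation}
where $C$ does not depend on $b$ or $x^{(0)}$.

A \emph{multiplier} is a function $m(z)=1-\sum_{j\ge1}m_jz^j$ with $m_j\ge0$ and $\sum_jm_j\le1$. It satisfies $\Re m(z)>0$ for $|z|<1$. By the binomial series, $(1-z)^\nu$ is a multiplier for $0\le\nu\le1$.

\begin{lemma}\label{lem:iqc}
Let $m$ be a multiplier, $\Lambda$ a positive diagonal matrix and $0<r<1$. Given vectors $x^*,x^{(0)},x^{(1)},\dots\in\R^n$, put $p_k=2(x^{(k)}_+-x^*_+)$ and $q_k=2(x^*_--x^{(k)}_-)$. Then, for every $K\ge0$,
\[
\sum_{k=0}^Kr^{-2k}q_k^\top\Lambda\Big(p_k-\sum_{j=1}^km_jr^{2j}p_{k-j}\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
Let $F_k=4(x^*_-)^\top\Lambda x^{(k)}_+\ge0$. Since $x_-^\top\Lambda x_+=0$ for every $x$,
\[
q_k^\top\Lambda(p_k-p_l)=F_k-F_l+4(x_-^{(k)})^\top\Lambda x_+^{(l)}\ge F_k-F_l .
\]
Replacing $x^{(l)}$ by $x^*$ gives $q_k^\top\Lambda p_k\ge F_k$. A convex combination of these inequalities shows that the $k$th term of the sum is at least $r^{-2k}F_k-\sum_{j=1}^km_jr^{-2(k-j)}F_{k-j}$. The total is therefore at least $(1-\sum_jm_j)\sum_{k=0}^Kr^{-2k}F_k\ge0$.
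\end{proof}

\begin{lemma}\label{lem:c}
Let $A$ have positive diagonal and let $\kappa_A\le\tan\theta$ with $0\le\theta<\pi/2$. Then $\widetilde\Omega=\lambda E^{1/2}N_AE^{1/2}$ is nonsingular, and every $c\in W(\widetilde\Omega^{-1})$ satisfies
\begin{equation}\label{eq:c}
|\arg c|\le\theta,\qquad \Re c\ge\frac{\cos^2\theta}{\lambda d_{\max}},\qquad |c|\le\frac1{\lambda d_{\min}} .
\end{equation}
If $\lambda d_{\max}\le\cos^2\theta$, then $\rho(I-\lambda EN_A)^2\le1-\lambda d_{\min}\cos\theta$.
\end{lemma}

\begin{proof}
We have $\widetilde\Omega=\Delta^{1/2}(I+K)\Delta^{1/2}$, where $\Delta=\lambda ED_A$ and $K$ is the skew-symmetric matrix in \eqref{eq:kappa}. For a unit vector $x$, the number $x^{\mathsf H}\widetilde\Omega^{-1}x$ is therefore $\|\Delta^{-1/2}x\|^2$ times a convex combination of numbers $1/(1+it)$ with $|t|\le\tan\theta$. This gives \eqref{eq:c}.

The matrix $\lambda EN_A$ is similar to $\widetilde\Omega$, so each eigenvalue of $I-\lambda EN_A$ equals $1-1/c$ for some $c\in W(\widetilde\Omega^{-1})$. When $\Re c\ge1$,
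\[
|1-1/c|^2=1-\frac{2\Re c-1}{|c|^2}\le1-\frac{\Re c}{|c|^2}\le1-\lambda d_{\min}\cos\theta .\qedhere
\]
\end{proof}

On the orthant with signature matrix $S$, the iteration \eqref{eq:it} is affine with linear part
\[
T_S=I-\Omega(I-A^{-1}S).
\]
We call the iteration \emph{unstable} if $\rho(T_S)>1$ for some $S$.

\begin{lemma}\label{lem:unst}
Let $A$ and $\Omega$ be nonsingular and let AVE \eqref{eq:ave} be uniquely solvable for every $b$. Suppose that $\rho(T_S)>1$, and take $b=AS\mathbf 1-\mathbf 1$. Then \eqref{eq:rate} fails for every $C$ and every $r<1$. If in addition all $2^n$ matrices $T_{S'}$ are nonsingular, then $\{x^{(k)}\}$ fails to converge for almost every $x^{(0)}$.
\end{lemma}

\begin{proof}
The solution is $x^*=S\mathbf 1$, and near it each step multiplies the error by $T_S$. So \eqref{eq:rate} would force $T_S^k\to0$, which is impossible.

The limit of a convergent sequence of iterates solves \eqref{eq:ave} and hence equals $x^*$. The error then eventually lies in the proper subspace $\{e:T_S^ke\to0\}$. Under a piecewise affine map with nonsingular pieces, preimages of null sets are null. Thus the initial vectors of convergent sequences lie in a countable union of null sets.
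\end{proof}

For Algorithm~\ref{alg:1} with $A$ and $E$ fixed, the additional assumption excludes only finitely many values of $\lambda$.

\section{Convergence analysis of Algorithm~\ref{alg:1} and Algorithm~\ref{alg:2}}\label{sec:conv}

\subsection{A general condition for both algorithms}

For nonsingular $A$ and $\Omega$, let $G(z)=A\big(I+(z-1)\Omega^{-1}\big)$.

\begin{theorem}\label{thm:gen}
Let $A$ and $\Omega$ be nonsingular and let $\rho(I-\Omega)<r<1$. Suppose that there are a multiplier $m$ and a positive diagonal matrix $\Lambda$ such that
\begin{equation}\label{eq:freq}
\Re\Big[m(z)\,\big(G(z)x+x\big)^{\mathsf H}\Lambda\big(G(z)x-x\big)\Big]>0\qquad\text{for all }|z|=r,\ x\in\C^n\setminus\{0\}.
\end{equation}
Then \eqref{eq:it} converges with factor $r$. In particular, AVE \eqref{eq:ave} has a unique solution for every $b$.
\end{theorem}

\begin{proof}
Put $P=\Omega A^{-1}$ and $T_t=I-\Omega+tP$, so that $G(z)-tI=P^{-1}(zI-T_t)$. If $G(z)x=tx$ with $|z|=r$ and $0\le t\le1$, the left side of \eqref{eq:freq} equals $(t^2-1)\Re m(z)\,x^{\mathsf H}\Lambda x\le0$, so $x=0$. Hence no eigenvalue of $T_t$ meets the circle $|z|=r$ as $t$ moves from $0$ to $1$. It follows that $\rho(T_1)<r$, and that
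\[
Z(z)=(G(z)+I)(G(z)-I)^{-1}=I+2(zI-T_1)^{-1}P
\]
is analytic for $|z|\ge r$ and at infinity. On the circle we have $\overline{m(z)}=m(r^2/z)$. By \eqref{eq:freq} and compactness, there is $c_0>0$ with
\begin{equation}\label{eq:pr}
\Re\big[m(r^2/z)\,q^{\mathsf H}\Lambda Z(z)q\big]\ge c_0\|q\|^2\qquad(|z|=r,\ q\in\C^n).
\end{equation}

We first prove unique solvability. The left side of \eqref{eq:pr} is harmonic outside the circle, including at infinity, so the inequality also holds at $z=1$. Since $G(1)=A$ and $m(r^2)>0$, we obtain $(Ax)^\top\Lambda Ax>x^\top\Lambda x$ for real $x\ne0$. Thus $x\mapsto A^{-1}(|x|+b)$ is a contraction in the norm $\|\Lambda^{1/2}x\|$, and AVE \eqref{eq:ave} has a unique solution $x^*$.

Now let $e_k=x^{(k)}-x^*$, and take $p_k,q_k$ as in Lemma~\ref{lem:iqc}. Then $|x^{(k)}|-|x^*|=e_k-q_k$, and
\begin{equation}\label{eq:err}
e_{k+1}=T_1e_k-Pq_k,\qquad p_k=2e_k-q_k .
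\end{equation}
Fix $K$. Replace $q_k$ by $0$ for $k>K$, and continue $e_k$ and $p_k$ by \eqref{eq:err}. This changes nothing for $k\le K$. For the modified sequences, the transforms $\hat p(z)=\sum_kp_kz^{-k}$ and $\hat q(z)=\sum_kq_kz^{-k}$ converge on $|z|=r$, and
\[
\hat p(z)=-Z(z)\hat q(z)+2z(zI-T_1)^{-1}e_0 .
\]
By Parseval's identity, the sum in Lemma~\ref{lem:iqc} is the mean over $|z|=r$ of $\Re[m(r^2/z)\hat q^{\mathsf H}\Lambda\hat p]$. Put $H_K^2=\sum_{k=0}^Kr^{-2k}\|q_k\|^2$, which is the mean of $\|\hat q\|^2$. Lemma~\ref{lem:iqc}, \eqref{eq:pr} and the Cauchy--Schwarz inequality give
\[
0\le-c_0H_K^2+C_1\|e_0\|H_K,
\]
where $C_1$ is independent of $K$, $b$ and $x^{(0)}$. Hence $\|q_k\|\le(C_1/c_0)r^k\|e_0\|$ for all $k$. Because $\rho(T_1)<r$, \eqref{eq:err} gives a bound of the same form for $\|e_k\|$. Finally, $\|y^{(k+1)}-x^*\|\le\|A^{-1}\|\|e_k\|$.
\end{proof}

\begin{remark}\label{rem:contains}
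Theorem~\ref{thm:gen} contains Theorems 3.1 and 3.2 of \cite{llc2024}. Indeed,
\[
\Omega A^{-1}=\lambda E+\lambda EM_AA^{-1}\qquad\text{and}\qquad\Omega A^{-1}=\lambda E+D_A^{-1}M_AA^{-1}
\]
for Algorithms~\ref{alg:1} and~\ref{alg:2}, respectively, so \eqref{eq:old1} and \eqref{eq:old2} imply \eqref{eq:old3}. Under \eqref{eq:old3}, $\Omega$ is nonsingular. For any $r<1$ larger than the left side of \eqref{eq:old3},
\[
\|G(z)^{-1}\|\le\frac{\|\Omega A^{-1}\|}{r-\|I-\Omega\|}<1\qquad(|z|=r).
\]
This is \eqref{eq:freq} with $m=1$ and $\Lambda=I$.
\end{remark}

\subsection{Explicit conditions for Algorithm~\ref{alg:1}}

The next two proofs verify \eqref{eq:freq} with $\Lambda=E^{-1}$, and they share the following notation. By complex conjugation, it is enough to treat $|z|=r$ with $\Im z\ge0$. Put $\varepsilon=1-r^2$ and
\begin{equation}\label{eq:u}
u=1-z=|u|e^{-i\chi},\qquad\text{so that}\qquad0\le\chi<\pi/2,\qquad2\Re u=|u|^2+\varepsilon .
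\end{equation}
Write $m(z)=|m(z)|e^{-i\psi}$ with $|\psi|<\pi/2$, and let $\eta=\tan\psi$. For a unit vector $x\in\C^n$, put
\[
c=x^{\mathsf H}\widetilde\Omega^{-1}x,\qquad y=x-u\widetilde\Omega^{-1}x,\qquad w=A_Ey,\qquad\alpha=x^{\mathsf H}y=1-uc .
\]
Then $w=E^{-1/2}G(z)E^{1/2}x$. Thus \eqref{eq:freq}, applied to the vector $E^{1/2}x$, is equivalent to
\begin{equation}\label{eq:Q}
Q:=\|w\|^2-1+2\eta\Im(x^{\mathsf H}w)>0 .
\end{equation}

For $0\le\theta<\pi/2$ and $0\le\varphi\le\pi/2$, define
\begin{equation}\label{eq:sigma}
\begin{aligned}
\beta&=\min\Big\{\theta,\ \frac\pi2-\theta,\ \frac\pi2-\varphi\Big\},\\
\sigma_*(\theta,\varphi)&=\frac{1+\cos(\theta+\beta)}{2\cos\theta\cos\beta}=1+\frac{1-\cos(\theta-\beta)}{2\cos\theta\cos\beta}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:sector}
Let $A$ have positive diagonal, let $\kappa_A\le\tan\theta$, and let $E$ be a positive diagonal matrix. Suppose that
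\[
W(A_E)\subset\sigma+\Sigma_\varphi\qquad\text{for some real }\sigma>\sigma_*(\theta,\varphi).
\]
Put $\delta=1-\sigma_*(\theta,\varphi)/\sigma$. Then, for $0<\lambda\le\delta\cos^3\theta/(24d_{\max})$, Algorithm~\ref{alg:1} converges with factor
\[
r=\big(1-\tfrac12\delta\lambda d_{\min}\cos\theta\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Since $\sigma>1$, the matrix $A$ is nonsingular and $\|w\|\ge\|y\|$. Lemma~\ref{lem:c} gives $\rho(I-\Omega)<r$ and
\begin{equation}\label{eq:csec}
|c|\ge\frac{24}{\delta\cos\theta},\qquad\varepsilon|c|\le\frac{\delta\cos\theta}2 .
\end{equation}
Take $m(z)=(1-z)^{(\theta+\beta)/\pi}$, and put $\theta'=2\chi\theta/\pi$ and $\beta'=2\chi\beta/\pi$. Then $\psi=(\theta'+\beta')/2\in[0,\pi/4]$, so $0\le\eta\le1$.

If $|uc|^2\ge12$, then $\|w\|\ge|\alpha|\ge\sqrt{12}-1>1+\sqrt2$. Hence $Q\ge\|w\|^2-1-2\|w\|>0$. From now on, let $|uc|^2<12$.

Because $0\le\eta\le1$, every $v\in\C^n$ satisfies
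\[
\|w-v\|^2+\|x-v\|^2+2\eta\Im\big[(x-v)^{\mathsf H}(w-v)\big]\ge0 .
\]
Expanding this inequality gives
\begin{equation}\label{eq:key}
Q/2\ge\Re\big[(1-i\eta)(v^{\mathsf H}w+x^{\mathsf H}v)\big]-\|v\|^2-1 .
\end{equation}
We choose $v=hy$, where
\[
h=\gamma\,\frac{\cos\psi}{\cos\theta'}\,e^{i(\beta'-\theta')/2},\qquad\gamma=\frac\sigma{\sigma_*(\theta,\varphi)} .
\]
Then $(1-i\eta)\bar h=\gamma e^{-i\beta'}/\cos\theta'$ and $(1-i\eta)h=\gamma e^{-i\theta'}/\cos\theta'$. Moreover,
\[
\frac{\cos^2\psi}{\cos\theta'\cos\beta'}=1+\frac{1-\cos(\theta'-\beta')}{2\cos\theta'\cos\beta'}\le\sigma_*(\theta,\varphi),
\]
so $|h|^2\le\gamma\sigma\cos\beta'/\cos\theta'$. Since $\beta'+\varphi\le\pi/2$, the assumption on $W(A_E)$ gives
\[
\Re(e^{-i\beta'}y^{\mathsf H}w)\ge\sigma\cos\beta'\,\|y\|^2 .
\]
Therefore $\Re[(1-i\eta)v^{\mathsf H}w]\ge\|v\|^2$, and \eqref{eq:key} yields
\begin{equation}\label{eq:Qsec}
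\frac Q2\ge\gamma\,\frac{\Re(e^{-i\theta'}\alpha)}{\cos\theta'}-1=\gamma\Big(\delta-\frac{\Re(e^{-i\theta'}uc)}{\cos\theta'}\Big).
\end{equation}

Let $\chi_0=\pi/2-\chi$. We have $\theta-\theta'\le\chi_0$, so the angle $\chi+\theta'-\arg c$ lies in $[\pi/2-2\chi_0,\,3\pi/2]$. Its cosine is at most $2\sin\chi_0=2\cos\chi$. This is trivial for $\chi_0\ge\pi/6$, and otherwise the cosine is at most $\sin2\chi_0$. By \eqref{eq:u} and \eqref{eq:csec},
\[
\Re(e^{-i\theta'}uc)\le2|c|\Re u=\frac{|uc|^2}{|c|}+\varepsilon|c|<\delta\cos\theta\le\delta\cos\theta' .
\]
Now \eqref{eq:Qsec} gives $Q>0$, and Theorem~\ref{thm:gen} applies.
\end{proof}

\begin{remark}\label{rem:values}
The threshold has the following special values:
\[
\sigma_*(\theta,\varphi)=
\begin{cases}
1,&\theta\le\pi/4\ \text{ and }\ \theta+\varphi\le\pi/2,\\
1/\sin2\theta,&\theta\ge\pi/4\ \text{ and }\ \theta+\varphi\le\pi-2\theta+(2\theta-\pi/2)+(2\theta-\pi/2),\\
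(1+\sec\theta)/2,&\varphi=\pi/2 .
\end{cases}
\]
In the second line the restriction on $\varphi$ is simply $\varphi\le\theta$. The first two lines cover symmetric $A_E$, for which $\varphi=0$. The third needs only a lower bound on the symmetric part of $A_E$.
\end{remark}

The step size in Theorem~\ref{thm:sector} shrinks as $\sigma$ approaches the threshold. In the symmetric case with $\kappa_A\le1$, a better multiplier removes this dependence.

\begin{theorem}\label{thm:sym}
Let $E$ be a positive diagonal matrix such that $A_E$ is symmetric with least eigenvalue $\sigma>1$, and let $\kappa_A\le1$. Then, for $0<\lambda\le1/(4d_{\max})$, Algorithm~\ref{alg:1} converges with factor
\[
r=\Big(1-\frac{(1-\sigma^{-1})\lambda d_{\min}}{12}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
The matrix $A$ is nonsingular and has positive diagonal. Write $c=c_1+ic_2$, $u=u_1-iu_2$ and $\omega=\varepsilon|c|>0$. Lemma~\ref{lem:c} with $\theta=\pi/4$ gives $\rho(I-\Omega)<r$ and
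\begin{equation}\label{eq:csym}
|c_2|\le c_1,\qquad c_1\ge2,\qquad12\omega\le1-\sigma^{-1}<1 .
\end{equation}

\emph{Step 1: the multiplier.} Take $m(z)=(1-z)^{1/2}(1-z/5)$. In the expansion $(1-z)^{1/2}=1-\sum_{j\ge1}\ell_jz^j$ we have $\ell_j>0$ and $\ell_{j+1}/\ell_j=(2j-1)/(2j+2)\ge1/4$. Hence $m_1=\ell_1+1/5$ and $m_{j+1}=\ell_{j+1}-\ell_j/5$ are positive. As $m(1)=0$, the function $m$ is a multiplier.

Since $5m(z)=u^{1/2}(4+u)$, we have $\psi\ge0$. Using $|u|^2=2u_1-\varepsilon$, we find
\[
|u|\cos2\psi=\frac{\Re[u(4+u)^2]}{|4+u|^2}=\frac{u_1^2(10+4u_1)+\varepsilon(8+3u_1)}{16+8u_1+|u|^2}.
\]
This number is positive, so $0\le\eta<1$. Also $1-\eta\le(1-\eta^2)/(1+\eta^2)=\cos2\psi$. Therefore
\begin{equation}\label{eq:eta}
(1-\eta)|u|\le\tfrac58u_1^2+\tfrac12\varepsilon .
\end{equation}

\emph{Step 2: a scalar inequality.} For $\zeta\in\C$, define
\[
g(\zeta)=|\zeta|^2-(\eta-|\zeta|)_+^2+2\eta\Im\zeta-1 .
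\]
We claim that
\begin{equation}\label{eq:g}
g(\alpha)>-12\omega .
\end{equation}
Write $\alpha=1-\alpha_1+i\alpha_2$, so that $uc=\alpha_1-i\alpha_2$. Put $t=|uc|/\sqrt2$ and $s=(1-|\alpha|)_+$.

If $t\ge2$, then $|\alpha|>1$ and $g(\alpha)=2t^2-2(\alpha_1-\eta\alpha_2)\ge2t^2-4t\ge0$. So let $t<2$. We have
\begin{equation}\label{eq:g0}
g(\alpha)\ge2t^2-2(\alpha_1-\alpha_2)-2(1-\eta)|uc|-s^2,
\end{equation}
and we estimate the last three terms in turn.

Since $|c|\ge2$, we have $|u|<\sqrt2$, which gives $2\Re z>-\varepsilon$. Thus $\Re z+\Im z\ge r-\varepsilon\ge1-2\varepsilon$, that is, $u_1-u_2\le2\varepsilon$. Also $c_2\le|c|^2/(2c_1)\le|c|^2/4$ and $2c_1-c_2\le\sqrt5\,|c|$. Hence
\begin{equation}\label{eq:g1}
\alpha_1-\alpha_2=2u_1c_2+(u_1-u_2)(c_1-c_2)\le|u|^2c_2+\varepsilon(2c_1-c_2)\le\tfrac12t^2+\tfrac94\omega .
\end{equation}

Next, \eqref{eq:u} gives $u_1^2\le|u|^4/4+\varepsilon u_1$. Moreover $|c||u|^4=4t^4/|c|^3\le t^4/2$ and $u_1<\sqrt2$. By \eqref{eq:eta},
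\begin{equation}\label{eq:g2}
2(1-\eta)|uc|\le\tfrac5{32}t^4+\omega\big(1+\tfrac54u_1\big)\le\tfrac5{32}t^4+\tfrac{14}5\omega .
\end{equation}

Finally, with $s_0=t-t^2/4\in[0,t]$, we show that
\begin{equation}\label{eq:g3}
s^2\le s_0^2+\tfrac92\omega .
\end{equation}
We may assume $s>s_0$. Let $f(s)=s-s^2/2$, which is increasing on $[0,1]$. From $(1-s)^2=|\alpha|^2$ we get $\alpha_1=t^2+f(s)$. Since $(\alpha_1+\alpha_2)/2\le t$, \eqref{eq:g1} gives
\[
f(s)\le t-\tfrac34t^2+\tfrac98\omega .
\]
The right side is less than $\frac13+\frac3{32}<f(\frac23)$, so $s<2/3$. On the other hand, $f(s_0)\ge t-\frac34t^2$. Therefore
\[
\tfrac98\omega\ge f(s)-f(s_0)\ge\tfrac13(s-s_0)\ge\tfrac14(s^2-s_0^2),
\]
which is \eqref{eq:g3}.

Inserting \eqref{eq:g1}--\eqref{eq:g3} into \eqref{eq:g0} and using $t<2$, we obtain
\[
g(\alpha)\ge\tfrac12t^3-\tfrac7{32}t^4-\tfrac{59}5\omega>-12\omega .
\]
This proves \eqref{eq:g}.

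\emph{Step 3: positivity of $Q$.} Since $g(0)\le-1$, \eqref{eq:g} shows that $\alpha\ne0$, and so $y\ne0$. By the symmetry of $A_E$, we can write $w=\gamma y+w'$ with $y^{\mathsf H}w'=0$ and a real number $\gamma\ge\sigma$. Then $|x^{\mathsf H}w'|\le\|w'\|(1-|\alpha|^2/\|y\|^2)^{1/2}$. Put $\tau=\gamma^2\|y\|^2\ge|\gamma\alpha|^2$. Minimizing over $\|w'\|$ gives
\[
Q\ge\tau+\frac{\eta^2|\gamma\alpha|^2}\tau-\eta^2+2\eta\Im(\gamma\alpha)-1\ge g(\gamma\alpha).
\]
The last step uses $\tau+\eta^2a^2/\tau\ge a^2+\eta^2-(\eta-a)_+^2$ for $\tau\ge a^2$ and $a>0$.

The function $a\mapsto g(a\alpha)$ is convex on $[0,\infty)$, and $g(0)\le-1$. Hence, by \eqref{eq:g} and \eqref{eq:csym},
\[
g(\gamma\alpha)\ge\gamma\big(g(\alpha)+1-\gamma^{-1}\big)>\gamma\big(-12\omega+1-\sigma^{-1}\big)\ge0 .
\]
So $Q>0$, and Theorem~\ref{thm:gen} applies.
\end{proof}

\begin{remark}\label{rem:H}
Let $A$ be symmetric with positive diagonal. Then $|U_A^\top-U_A|=|A-D_A|$, so
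\[
\kappa_A\le\rho\big(D_A^{-1/2}|A-D_A|D_A^{-1/2}\big).
\]
The right side is less than $1$ when $A$ is an $H$-matrix. In particular, $\kappa_A<1$ if $A$ is a Stieltjes matrix or is strictly diagonally dominant.
\end{remark}

\begin{corollary}\label{cor:st}
Let $A$ be a Stieltjes matrix, $E=I$ and $0<\lambda\le1/(4\max_ja_{jj})$. The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] AVE \eqref{eq:ave} has a unique solution for every $b$.
\item[\rm(b)] The least eigenvalue $\sigma$ of $A$ exceeds $1$.
\item[\rm(c)] Algorithm~\ref{alg:1} converges for every $b$ and every $x^{(0)}$.
\end{enumerate}
When they hold, the algorithm converges with the factor given in Theorem~\ref{thm:sym}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sym} and Remark~\ref{rem:H}, (b) implies (a) and (c). Conversely, each of (a) and (c) provides a solution $x$ for $b=\mathbf 1$; for (c), this uses the nonsingularity of $N_A$. By the Perron--Frobenius theorem, $Av=\sigma v$ for some nonzero $v\ge0$. Since $\sigma>0$,
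\[
0<v^\top\mathbf 1=\sigma v^\top x-v^\top|x|\le(\sigma-1)v^\top|x| ,
\]
which gives (b).
\end{proof}

\section{Optimality of the threshold and of the iteration parameter}\label{sec:opt}

\subsection{The threshold}

No threshold below $1$ is possible, since for $A=\sigma I$ with $0<\sigma\le1$ the AVE with $b=\mathbf 1$ has no solution. Between $1$ and $\sigma_*$, the AVE with $W(A)\subset\sigma+\Sigma_\varphi$ is uniquely solvable because $\|A^{-1}\|\le1/\sigma$, but the algorithm can fail for every step size.

\begin{theorem}\label{thm:sharp}
Let $0<\theta<\pi/2$, $0\le\varphi\le\pi/2$ and $1<\sigma<\sigma_*(\theta,\varphi)$. There is a real matrix $A$ of some order, with positive diagonal, $\kappa_A\le\tan\theta$ and $W(A)\subset\sigma+\Sigma_\varphi$, such that Algorithm~\ref{alg:1} with $E=I$ is unstable for every $\lambda>0$.
\end{theorem}

\begin{proof}
It suffices to find such an $A$ and a signature matrix $S$ for which $N_A(I-A^{-1}S)$ has an eigenvalue with negative real part.

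\emph{Step 1: a scalar model.} By continuity, choose $0<\theta_1<\theta_2<\theta$ with $\sigma_1:=\sigma_*(\theta_1,\varphi)>\sigma$. Let $\beta_1$ be the angle in \eqref{eq:sigma} for $(\theta_1,\varphi)$. Then $\beta_1<\theta_1$, because $\sigma_1>1$. Put
\[
t_+=\frac{\sin\frac{\theta_1-\beta_1}2}{\cos\frac{\theta_1+\beta_1}2}>0,\qquad
t_-=\frac{\cos\frac{\theta_1-\beta_1}2}{\sin\frac{\theta_1+\beta_1}2}>0 .
\]
The sum-to-product formulas give
\[
h_\pm:=\frac1{1+it_\pm e^{i\theta_1}}=\frac{e^{-i\theta_1}\pm e^{i\beta_1}}{2\cos\theta_1}.
\]
If $\beta_1=\pi/2-\varphi$, set $\tau=1$. Otherwise $\beta_1=\pi/2-\theta_1<\theta_1$, and we set $\tau=\cot\theta_1\in(0,1)$. Let $\pi_\pm=(1\pm\tau)/2$ and
\[
\zeta=\pi_+h_+-\pi_-h_-=\frac{\tau e^{-i\theta_1}+e^{i\beta_1}}{2\cos\theta_1}.
\]
In the first case, $\Re[e^{-i\beta_1}(\zeta-\sigma_1)]=0$ and $\Im\zeta<0$, so $\zeta-\sigma_1$ is a positive multiple of $e^{-i\varphi}$. In the second case, $\zeta=1/\sin2\theta_1=\sigma_1$. In both cases, $\zeta\in\sigma+\Sigma_\varphi$.

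Now put $\kappa=\tan\theta_2$, $\mu_\pm=(1-i\kappa)/t_\pm$, $z_0=ie^{i\theta_1}(1-i\kappa)$ and
\[
f(z)=\frac{\pi_+\mu_+}{\mu_++z}-\frac{\pi_-\mu_-}{\mu_-+z}.
\]
Then $\Re z_0=\kappa\cos\theta_1-\sin\theta_1>0$ and $f(z_0)=\zeta$.

\emph{Step 2: Toeplitz blocks.} We construct real symmetric positive definite matrices $B_l$ with unit diagonal, and complex unit vectors $\xi_l$, such that
\begin{equation}\label{eq:toep}
\kappa_{B_l}\le\kappa,\qquad\xi_l^\top\xi_l=0,\qquad\|B_l\xi_l\|\to0,\qquad\|N_{B_l}\xi_l-(1-i\kappa)\xi_l\|\to0 .
\end{equation}
Let $\Phi$ be the conformal map from the unit disc onto the half-strip $\mathcal H=\{\Re z<1,\ |\Im z|<\kappa\}$ with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry, its Taylor coefficients are real. Truncate the Taylor series of $\Phi(\varrho z)$ for suitable $\varrho<1$. This gives real polynomials $p_l$ which vanish at $0$ and map the unit circle into $\mathcal H$, together with roots of unity $\omega_l\ne\pm1$ such that $p_l(\omega_l)\to1+i\kappa$.

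Let $k$ be a multiple of the order of $\omega_l$, and let $R$ be the value of $p_l$ at the $k\times k$ upper shift matrix. Then $R$ is strictly upper triangular. For a unit vector $x$,
\[
x^{\mathsf H}Rx=\frac1{2\pi}\int_0^{2\pi}p_l(e^{-it})\Big|\sum_jx_je^{ijt}\Big|^2dt\in\mathcal H .
\]
Hence $B_l=I-(R+R^\top)/2$ is positive definite, $N_{B_l}=I+(R^\top-R)/2$ and $\kappa_{B_l}\le\kappa$.

The vector $\xi_l=k^{-1/2}(\omega_l^j)_{j=1}^k$ satisfies $\xi_l^\top\xi_l=0$. The equations $R\xi_l=p_l(\omega_l)\xi_l$ and $R^\top\xi_l=\overline{p_l(\omega_l)}\xi_l$ each hold in all but at most $\deg p_l$ coordinates. For fixed $l$, the errors in those coordinates are $O(k^{-1/2})$. Taking $k$ large enough for each $l$ gives \eqref{eq:toep}.

\emph{Step 3: an unstable limit.} Suppressing the index $l$, put
\[
A_1=\diag(B/t_+,\,B/t_-),\qquad S=\diag(I,-I),\qquad y_+=\binom\xi0,\qquad y_-=\binom0\xi .
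\]
Let $y=\sqrt{\pi_+}\,y_++\sqrt{\pi_-}\,y_-$. The matrix $Y=[\,y,\ \bar y\,]$ has orthonormal columns, and $\Pi=YY^{\mathsf H}$ is a real orthogonal projector. Let
\[
A_0=(I-\Pi)A_1(I-\Pi),\qquad N_0=N_{A_0}.
\]
By \eqref{eq:toep},
\[
\|N_0-N_{A_1}\|_F=\|A_0-A_1\|_F\le2\|A_1\Pi\|_F\to0 .
\]
Consequently, for large $l$, the diagonal entries of $A_0$ are bounded below by a fixed $d_0>0$, and $\kappa_{A_0}<\tan\theta$. Also $\|N_0y_\pm-\mu_\pm y_\pm\|\to0$.

The symmetric part of $N_0$ is $D_{A_0}$, so $\|(zI+N_0)^{-1}\|\le1/d_0$ for $\Re z\ge0$. It follows that
\[
(zI+N_0)^{-1}N_0y_\pm-\frac{\mu_\pm}{\mu_\pm+z}\,y_\pm\to0
\]
locally uniformly in $\Re z>0$, and likewise for $\bar y_\pm$ with $\bar\mu_\pm$. Since $\xi^\top\xi=0$,
\[
Y^{\mathsf H}S(zI+N_0)^{-1}N_0Y\to\diag\big(f(z),\overline{f(\bar z)}\big).
\]
Let $\Gamma=\diag(\zeta,\bar\zeta)$ and $J_0=N_0(I-Y\Gamma^{-1}Y^{\mathsf H}S)$. Then
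\[
\frac{\det(zI+J_0)}{\det(zI+N_0)}=\det\big(I_2-\Gamma^{-1}Y^{\mathsf H}S(zI+N_0)^{-1}N_0Y\big)\to\Big(1-\frac{f(z)}\zeta\Big)\Big(1-\frac{\overline{f(\bar z)}}{\bar\zeta}\Big).
\]
The limit vanishes at $z_0$ and tends to $1$ at infinity. By Hurwitz's theorem, $J_0$ has an eigenvalue with negative real part for large $l$. Fix such an $l$.

\emph{Step 4: the matrix.} For $t>0$, let
\[
A=Y\Gamma Y^{\mathsf H}+(\Re\zeta)(I-\Pi)+tA_0 .
\]
This matrix is real, and $W(A)\subset\operatorname{conv}\{\zeta,\bar\zeta\}+[0,\infty)\subset\sigma+\Sigma_\varphi$. The matrix $A_0$ vanishes on the range of $\Pi$ and is positive definite on its orthogonal complement. Hence, as $t\to\infty$,
\[
A^{-1}\to Y\Gamma^{-1}Y^{\mathsf H},\qquad\kappa_A\to\kappa_{A_0},\qquad t^{-1}N_A(I-A^{-1}S)\to J_0 .
\]
Any sufficiently large $t$ gives the required matrix.
\end{proof}

\begin{remark}
For $\varphi=0$ the matrix is symmetric, and $\sigma_*(\theta,0)>1$ whenever $\theta>\pi/4$. So the bound $\kappa_A\le1$ in Theorem~\ref{thm:sym} cannot be relaxed, even if $\lambda$ is allowed to be arbitrarily small.
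\end{remark}

\subsection{The iteration parameter}

The factor in Theorem~\ref{thm:sym} is smallest at $\lambda=1/(4d_{\max})$. The next result limits how far this choice and this factor can be improved over the class of Stieltjes matrices.

\begin{theorem}\label{thm:step}
Consider Algorithm~\ref{alg:1} with $E=I$.
\begin{enumerate}
\item[\rm(a)] For every $\mu>1/2$, there is a $2\times2$ Stieltjes matrix with least eigenvalue greater than $1$ for which the algorithm with $\lambda=\mu/d_{\max}$ is unstable.
\item[\rm(b)] If $A=\sigma I$ with $\sigma>1$ and $0<\lambda\le1/(4d_{\max})$, then \eqref{eq:rate} can hold for all $b$ only if $1-r\le(1-\sigma^{-1})\lambda d_{\min}$. Theorem~\ref{thm:sym} attains at least $1/24$ of this bound.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $A=\sigma I+t\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ and $S=\diag(-1,1)$. As $\sigma\downarrow1$ and $t\to\infty$,
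\[
A^{-1}\to\tfrac12\mathbf 1\mathbf 1^\top,\qquad
\frac{N_A}{d_{\max}}\to\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad
T_S\to I-\mu\begin{bmatrix}1&-1\\2&0\end{bmatrix}.
\]
The last matrix has determinant $1-\mu+2\mu^2>1$.

(b) Near a positive solution, each step multiplies the error by $1-(1-\sigma^{-1})\lambda\sigma$, and $d_{\min}=\sigma$. The second assertion follows from $\sqrt{1-a}\le1-a/2$.
\end{proof}

\section{Examples}\label{sec:ex}

The following three examples are verified analytically.

\begin{example}\label{ex:1}
For $a\ge3$, consider the Stieltjes matrix
\[
A=\begin{bmatrix}2a^3&-a^2\\-a^2&a\end{bmatrix}.
\]
Its least eigenvalue exceeds $\det A/\operatorname{tr}A\ge a/3$. Thus Corollary~\ref{cor:st} applies, and $\|A^{-1}\|<3/a$. On the other hand, $\|A^{-1}\|\ge1/a$ and $(M_A)_{21}=2a^2$. The left side of \eqref{eq:old1} is therefore at least $(1-\lambda E_{22}a)+2\lambda E_{22}a>1$, for every $\lambda$ and $E$.
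\end{example}

\begin{example}\label{ex:2}
Consider the nonsymmetric $M$-matrix
\[
A=\begin{bmatrix}2&-3\\0&2\end{bmatrix},\qquad\|A^{-1}\|=1 .
\]
Condition \eqref{eq:old3} implies $\|A^{-1}\|\le\|\Omega A^{-1}\|/(1-\|I-\Omega\|)<1$. Hence \eqref{eq:old1}, \eqref{eq:old2} and \eqref{eq:old3} all fail, for every $\lambda$ and $E$.

For $E=\diag(1,1/9)$, the set $W(A_E)$ is the disc with centre $2$ and radius $1/2$. We have $\kappa_A=3/2$, and for $\tan\theta=3/2$,
\[
\sigma_*(\theta,\pi/2)=(2+\sqrt{13})/4<3/2 .
\]
By Theorem~\ref{thm:sector}, Algorithm~\ref{alg:1} with this $E$ converges linearly for small $\lambda$.

With $E=I$ the algorithm is unstable for every $\lambda$, since $\operatorname{tr}[N_A(I-A^{-1})]=-1/4$. The AVE is uniquely solvable for every $b$, so symmetry cannot be dropped from Corollary~\ref{cor:st}.
\end{example}

\begin{example}\label{ex:3}
Let $\phi_j=\pi j/n$, let $Y\in\R^{n\times2}$ have rows $\sqrt{2/n}\,(\cos\phi_j,\sin\phi_j)$ for $1\le j\le n$, and let $\Pi=YY^\top$. For $n\ge3$, the matrix
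\[
A=\sigma I+\tfrac1{10}(I-\Pi),\qquad\sigma\ge1,
\]
is symmetric and strictly diagonally dominant, with least eigenvalue $\sigma$. For $\sigma>1$, Theorem~\ref{thm:sym} gives linear convergence with $E=I$. We show that, for large $n$ and $\sigma>1$ close to $1$, \emph{there is no $\lambda>0$ and no norm for which the iteration map with $E=I$ is nonexpansive}.

First let $\sigma=1$. Write $N_A=dI+K$, where $d=1.1-0.2/n$ and $K$ is skew-symmetric with $\|K\|\le\|K\|_F\le\sqrt2/10$. Then
\[
|(Y^\top KY)_{12}|=\frac1{5n^2}\sum_{j<k}\sin2(\phi_k-\phi_j)=\frac{\cot(\pi/n)}{10n}.
\]
Using $(I+K/d)^{-1}=I-K/d+(K/d)^2(I+K/d)^{-1}$, we obtain
\[
C:=d\,Y^\top N_A^{-1}Y=I+\gamma\begin{bmatrix}0&1\\-1&0\end{bmatrix}+R,\qquad\|R\|\le0.02 .
\]
Here $|\gamma|\to1/(11\pi)$, so $|\gamma|>0.028$ for large $n$.

Let $g_j=(-\sin\phi_j,\cos\phi_j)^\top$ and $v_j=Yg_j$. Let $S_j$ be the signature matrix whose only negative entry is the $j$th, and put $J_j=N_AA^{-1}(A-S_j)$. The positive semidefinite matrix $A-S_j$ has kernel $\R v_j$, and $Av_j=v_j$. So $J_j$ has kernel $\R v_j$ and left null vector $v_j^\top N_A^{-1}$. Since $v_j^\top N_A^{-1}v_j>0$, the eigenvalue $0$ is algebraically simple, and
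\[
(I+tJ_j)^{-1}\to Q_j=\frac{v_jv_j^\top N_A^{-1}}{v_j^\top N_A^{-1}v_j}\qquad(t\to\infty).
\]
The products $Q_1\cdots Q_n$ and $Q_n\cdots Q_1$ have spectral radii $\prod_j|g_j^\top Cg_{j\pm1}|/(g_j^\top Cg_j)$, with the signs $+$ and $-$ respectively. The vector $g_{j\pm1}$ is $g_j$ rotated by $\pm\pi/n$. For one of the two signs, every factor is therefore at least
\[
\cos\frac\pi n+\frac{0.008}{1.02}\sin\frac\pi n,
\]
which exceeds $1$ for large $n$. Hence, for some $t>0$, a product of the matrices $(I+tJ_j)^{-1}$ has spectral radius greater than $1$. By continuity, this remains true for $\sigma$ slightly larger than $1$.

Suppose that the iteration map were nonexpansive in some norm for some $\lambda>0$. Each of its linear parts $I-\lambda J_j$ would then have operator norm at most $1$. Because
\[
I+tJ_j=(1+t/\lambda)I-(t/\lambda)(I-\lambda J_j),
\]
the same would hold for each $(I+tJ_j)^{-1}$. This contradicts the previous paragraph.
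\end{example}

\section{Conclusions}\label{sec:end}

The norm conditions of \cite{llc2024} can be replaced by the weaker condition \eqref{eq:freq}, which also yields a linear rate. For Algorithm~\ref{alg:1}, it leads to a sector threshold that cannot be lowered, and to a necessary and sufficient condition on Stieltjes matrices with an explicit step size.

These results have limits. The sharpness statements concern classes of matrices with $E=I$, and we do not claim that \eqref{eq:freq} is necessary for an individual matrix. The theorems enlarge the known convergence region of the schemes, but not the known class of uniquely solvable AVEs. It remains to locate the best uniform step constant for Stieltjes matrices within $[1/4,1/2]$, and to find comparably sharp conditions for Algorithm~\ref{alg:2}.

\end{document}
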